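\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\conv}{conv}

\title{Complete Characterization of 2-Agent Deterministic Unanimous Strategyproof Mechanisms for Single Facility Location in Finite-Dimensional $L_p$ Space ($1<p<\infty$, $p\ne2$)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all deterministic unanimous strategyproof mechanisms that locate one facility for two agents in $\R^m$ under the $L_p$ distance, for every finite $m$ and every $1<p<\infty$ with $p\ne2$. We do not assume translation invariance, anonymity, or continuity. For this model, Lin obtained necessary equations for the output under the additional assumption of translation invariance.

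Every such mechanism is a direct sum, over disjoint sets of coordinates, of rules from three explicit families. Hub rules couple coordinates through $L_p$ cones and allow fixed thresholds in the uncoupled directions. Diagonal rules take medians along the two diagonals of a coordinate plane. Mixed medians switch between the axes and the diagonals of a coordinate plane according to the orientation of the reports. Conversely, every such direct sum is unanimous and strategyproof.

For the same values of $p$, we deduce a list of the anonymous mechanisms in this class. We also prove that, in dimension at least three and for any number of agents, every deterministic Pareto efficient strategyproof mechanism is dictatorial.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In single facility location, agents report points and a mechanism chooses one point to serve all of them. Each agent wants the facility near her true location, and no payments are available to discourage a false report. A mechanism is strategyproof if a false report never brings the facility closer. The characterization problem asks for a list of all mechanisms with this property.

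On the line, the answer is given by Moulin's generalized medians \cite{Moulin}. In the Euclidean plane, Kim and Roush show that continuous anonymous strategyproof mechanisms take generalized medians along two orthogonal axes \cite{KR}, and Peters et al.\ show that unanimity implies continuity there \cite{PSS93}. Jia recently extended this continuity theorem to all Euclidean dimensions, and characterized the unanimous, anonymous, translation-invariant strategyproof mechanisms in which each agent has bounded influence \cite{Jia}. These multidimensional results concern the Euclidean norm.

The closest work for other norms is due to Lin \cite{Lin}, who studies deterministic, unanimous, translation-invariant strategyproof mechanisms for two agents in $L_p$ space, $1<p<\infty$. Lin proves that they are continuous and that their outputs satisfy two orthogonality equations. Complete characterizations are given for $p=2$, under rotation invariance or, in the plane, under anonymity. The paper leaves open which further conditions make the $L_p$ equations sufficient.

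We solve the two-agent problem for all $1<p<\infty$ with $p\ne2$, and we do so without translation invariance. A translation-invariant mechanism is governed by a single convex cone. Without that assumption the cone can vary with the location of the facility, and the main task is to find all the ways in which it can vary.

\paragraph{Our Contributions.}
All results concern deterministic mechanisms in finite dimension, with $1<p<\infty$ and $p\ne2$. Our main result, Theorem~\ref{thm:main}, states that a two-agent mechanism is unanimous and strategyproof if and only if it is a direct sum of a hub rule, diagonal rules, and mixed medians (Mechanisms~\ref{mech:hub}--\ref{mech:mixed}). On the way, we prove that every such mechanism is continuous. Whenever its output avoids a fixed finite union of hyperplanes, the output satisfies Lin's equations and lies on the $L_p$ sphere with the two reports as a diameter (Section~\ref{sec:cells}). Theorem~\ref{thm:anonymous} lists the anonymous mechanisms in the class. Finally, since we do not need translation invariance, we can apply the characterization to a larger population in which some reports are held fixed. This gives Theorem~\ref{thm:pareto}: in dimension at least three, Pareto efficiency and strategyproofness force dictatorship for any number of agents.

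\paragraph{Additional Related Work.}
Border and Jordan obtain coordinatewise decompositions on richer domains of separable preferences \cite{BJ}. Peters et al.\ show that anonymity, Pareto efficiency, and strategyproofness are incompatible in Euclidean dimension at least three \cite{PSS92}. Van der Stel studies efficient strategyproof rules for strictly convex norms in the plane \cite{Stel}, and Tang et al.\ treat group-strategyproofness in strictly convex spaces \cite{TYZ}.

We use the standard method of option sets, here called menus \cite{BP}. The segment property and the description of attainable cones as intersections of half-spaces follow \cite{Lin}. The pairs of cones in Section~\ref{sec:local} are $L_p$ analogues of the polar cones in Moreau's decomposition \cite{Moreau}; see \cite{Soltan,NN} for converses of that theorem. When both cones are subspaces, they correspond to bicontractive projections on $L_p$, which are described by Bernau and Lacey \cite{BL}.

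\section{Preliminaries}\label{sec:preliminaries}

\paragraph{Model.}
Throughout, $1<p<\infty$, $p\ne2$, and $\R^m$ carries the norm $\|x\|=(\sum_i|x_i|^p)^{1/p}$. A mechanism for $n$ agents is a map $f:(\R^m)^n\to\R^m$, so all mechanisms are deterministic. An agent's cost is the distance from her location to the output. Except in Section~\ref{sec:multiagent}, there are two agents, with reports $A$ and $B$.

\begin{definition}[Strategyproofness]
A mechanism is strategyproof if, whatever the other reports, reporting her true location minimizes an agent's cost.
\end{definition}

\begin{definition}[Unanimity, Anonymity, Efficiency, and Dictatorship]
A mechanism is unanimous if it outputs the common report whenever all reports coincide, and anonymous if permuting the reports does not change the output. It is efficient if, at every profile, no point is strictly closer than the output to all reports. It is dictatorial if it always outputs the report of one fixed agent.
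\end{definition}

This is the weak form of Pareto efficiency, so our result on efficiency also covers the usual form.

\begin{definition}[Direct Sum]
Given a partition of the coordinates and a mechanism on each part, their direct sum applies each mechanism to the corresponding coordinates of the reports.
\end{definition}

Direct sums preserve unanimity. They also preserve strategyproofness, because the $p$th power of the cost is additive over coordinates.

\paragraph{Geometric Notation and Standard Facts.}
Let $\Phi(x)=\|x\|^p/p$ and $J=\nabla\Phi$, so that $(Jx)_i=\operatorname{sgn}(x_i)|x_i|^{p-1}$. For a nonempty closed convex set $C$, the nearest point $z=P_Cx$ is characterized by $z\in C$ and $J(x-z)\cdot(y-z)\le0$ for all $y\in C$. The function $\Phi(x-P_Cx)$ is convex with gradient $J(x-P_Cx)$. By strict convexity, if $z$ is a nearest point of any closed set to $x$, then it is the unique nearest point to each point of $(x,z]$. Hence strategyproof mechanisms have the \emph{segment property}: moving a report along the segment toward the output preserves the output.

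A cone is a nonempty set closed under nonnegative scaling. We write $E=\{\pm e_1,\ldots,\pm e_m\}$ for the signed unit vectors, $x_G$ for the restriction of $x$ to a set $G$ of indices, and $t_+=\max\{t,0\}$. We use the following classical facts.
\begin{itemize}
\item[(F1)] A subset of $(\R^m,\|\cdot\|)$ in which every point of $\R^m$ has exactly one nearest point is convex \cite{Klee}.
\item[(F2)] The gradient of a differentiable convex function on $\R^m$ is differentiable almost everywhere, with a symmetric positive semidefinite derivative \cite[Chapter~13]{RW}.
\item[(F3)] A map with closed graph from $\R^m$ to the nonempty subsets of a compact metric space is lower semicontinuous at a residual set of points \cite{Fort}.
\item[(F4)] If $O\subseteq\R^m$ is open and dense and $V$ is a subspace, then $O\cap(A+V)$ is dense in $A+V$ for a residual set of $A$ (Kuratowski--Ulam, see \cite{Oxtoby}).
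\end{itemize}

\section{Necessary Conditions and Regularity}\label{sec:necessary}

In this section, $f$ is a unanimous strategyproof mechanism for two agents. We attach two cones to each possible output, show that they are constant in the interiors of finitely many polyhedra, and determine how they change between adjacent polyhedra. Every statement also holds with the agents exchanged.

\subsection{Attainable Outputs}

Define the \emph{menus} $C(A)=\{f(A,B):B\in\R^m\}$ and $C'(B)=\{f(A,B):A\in\R^m\}$. Strategyproofness says that $f(A,B)$ is a nearest point of $C(A)$ to $B$ and a nearest point of $C'(B)$ to $A$. In particular, menus are closed, and $w\in C(A)$ if and only if $f(A,w)=w$. Unanimity gives $A\in C(A)$ and $B\in C'(B)$.

\begin{lemma}\label{lem:ties}
The menus have the following properties.
\begin{itemize}
\item[(a)] If $A$ is a nearest point of $C(A)$ to $B$, then it is the only one.
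\item[(b)] All nearest points of $C(A)$ to $B$ have the same distance from $A$.
\item[(c)] If $A_k\to A$, then $C(A)$ is the set of limits of convergent sequences $w_k\in C(A_k)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose $z\ne A$ is another nearest point, and let $D=(A+z)/2$. For $B'\in(B,z]$ we have $f(A,B')=z$, and therefore $f(D,B')=z$. But $D\in C(D)$ and $\|B-D\|<\|B-z\|$, which is a contradiction for $B'$ close to $B$.

(b) We may assume $B\notin C(A)$. Let $z,z'$ be nearest points. For $B'\in(B,z]$, the segment property gives $f(z,B')=z$. Thus $z$ is a nearest point of $C(z)$ to $B$, and it is unique by (a). It follows that $f(z,B')\to z$ whenever $B'\to B$. Letting $B'\to B$ within $(B,z']$ gives
\[
\|A-z'\|=\|A-f(A,B')\|\le\|A-f(z,B')\|\longrightarrow\|A-z\|.
\]
The reverse inequality is symmetric.

(c) By (a) for the other agent, $w\in C(A)$ if and only if $w$ is a nearest point of $C'(w)$ to $A$, and then it is the only one. Hence $w\in C(A)$ if and only if $f(A_k,w)\to w$. This proves the claim, since $f(A_k,w)$ is a nearest point of $C(A_k)$ to $w$.
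\end{proof}

Define
\[
K(w)=\{d:w\in C(w-d)\},\qquad K'(w)=\{d:w\in C'(w-d)\}.
\]
Both maps have closed graphs by Lemma~\ref{lem:ties}(c), and
\begin{equation}\label{eq:menu}
C(A)=\{w:w-A\in K(w)\}.
\end{equation}

\begin{lemma}\label{lem:cones}
The following statements hold.
\begin{itemize}
\item[(a)] If $W=f(A,B)$, $u=W-A$, and $u'=W-B$, then $Ju\cdot u'\le0$ and $Ju'\cdot u\le0$.
\item[(b)] $K(w)=\{d:Jd\cdot(z-w)\ge0\text{ for all }z\in C'(w)\}$. In particular, $K(w)$ is a cone.
\item[(c)] If $d\in K(w)$, then $d\in K(w-td)$ for all $t\ge0$. In particular, $C(A)\subseteq A+K(A)$.
\item[(d)] If $w\in C(A)$, then $C(w)\subseteq C(A)$ and $K(A)\subseteq K(w)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $0\le s\le1$ we have $f(W-su,B)=W$, while the second agent could obtain $W-su$. So $\|u'\|\le\|u'-su\|$, which gives $Ju'\cdot u\le0$. By symmetry, (a) follows.

Next let $\phi(y)=\Phi(y-f(A,y))=\min_{z\in C(A)}\Phi(y-z)$. This function is continuous, and its upper right derivative in direction $d$ is at most $J(y-f(A,y))\cdot d$. Consequently, a segment $[w,w']$ with $w\in C(A)$ stays in $C(A)$ provided that
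\begin{equation}\label{eq:stay}
J(f(A,y)-y)\cdot(w'-y)\ge0\qquad\text{for all }y\in[w,w').
\end{equation}
For $w'=A$, in the notation of (a) with $B=y$, the left side is $Ju'\cdot(u'-u)\ge0$. Thus $C(A)$ is star-shaped about $A$, and likewise $C'(w)$ is star-shaped about $w$.

Now $d\in K(w)$ means that $w$ is a nearest point of $C'(w)$ to $w-d$. Since $C'(w)$ is star-shaped about $w$, this is equivalent to the first-order condition in (b). For (c), part (b) gives $w\in C(w-(t+1)d)$, and this star-shaped menu then contains $w-td$.

For (d), let $w'\in C(w)$ and $y\in[w,w')$. Then $w'\in C(y)$, because $K(w')$ is a cone. Also $f(A,y)\in C'(y)\subseteq y+K'(y)$. Part (b) for $K'(y)$ now gives \eqref{eq:stay}, so $w'\in C(A)$. Finally, if $d\in K(A)$ and $t>0$, then $w\in C(A)\subseteq C(A-td)$. Hence $d+(w-A)/t\in K(w)$, and we let $t\to\infty$.
\end{proof}

\subsection{The Local Condition in $L_p$ Space}\label{sec:local}

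We will see that $K(w)$ and $K'(w)$ typically form a pair of the following kind.

\begin{definition}[Complementary Pair]
Closed cones $S,S'\subseteq\R^m$ form a complementary pair if
\begin{itemize}
\item[(P1)] $Ju\cdot u'\ge0$ and $Ju'\cdot u\ge0$ for all $u\in S$ and $u'\in S'$;
\item[(P2)] every $x$ equals $u-u'$ for some $u\in S$ and $u'\in S'$ with $Ju\cdot u'=Ju'\cdot u=0$.
\end{itemize}
\end{definition}

In (P2) we have $Ju'\cdot x=-\|u'\|^p$. Therefore
\begin{equation}\label{eq:dual}
S=\{x:Jy\cdot x\ge0\text{ for all }y\in S'\},
\end{equation}
and symmetrically for $S'$. So both cones are convex, and the first-order condition gives $u=P_Sx$ and $u'=P_{S'}(-x)$. If $Jy$ is nonnegative on $S$, then $P_S(-y)=0$ and hence $y\in S'$. Thus $J(S')$ is the dual cone of $S$, and in particular it is convex. The \emph{cone mechanism}
\begin{equation}\label{eq:cone-mechanism}
(A,B)\longmapsto A+P_S(B-A)=B+P_{S'}(A-B)
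\end{equation}
is continuous, unanimous, and strategyproof. We encode the pair by the continuous map $R(x)=u+u'=2P_Sx-x$, whose set of fixed points is $S$.

\begin{lemma}\label{lem:orthant}
Fix a complementary pair and an open orthant, and reflect coordinates so that the orthant is positive. On this orthant, $R$ is a direct sum of maps of the forms
\begin{equation}\label{eq:blocks}
\begin{gathered}
x_i\mapsto\sigma x_i,\qquad (x_i,x_j)\mapsto\sigma(x_j,x_i),\\
(x_c,x_G)\mapsto\sigma\Big(\max\{x_c,\|x_G\|\},\ \min\Big\{1,\frac{x_c}{\|x_G\|}\Big\}x_G\Big),
\end{gathered}
\end{equation}
where each summand has its own sign $\sigma\in\{-1,1\}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Find the form of $R$ at almost every point.}

Let $u=P_Sx$ and $v=x-u$. As functions of $x$, both $Ju$ and $Jv$ are gradients of convex functions, since $u=x-P_{-S'}x$. Take $x$ in the orthant at which (F2) holds for both. For each $i$, one of $u_i,v_i$ is nonzero, so $u$ is differentiable at $x$. Call its derivative $M$. From $P_S(su+tv)=su$ for $s,t>0$ we get $Mu=u$ and $Mv=0$. We will twice use the fact that a derivative, where it exists, vanishes at almost every point of the zero set of the function.

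Suppose $u_iv_i\ne0$. The $i$th rows of the two symmetric derivatives are the $i$th rows of $(p-1)|u_i|^{p-2}M$ and $(p-1)|v_i|^{p-2}(I-M)$. If $u_jv_j=0$, then, outside a null set, the $j$th row of one derivative vanishes, so $M_{ij}=0$. If $j\ne i$ and $u_jv_j\ne0$, then
\[
|u_i|^{p-2}M_{ij}=|u_j|^{p-2}M_{ji},\qquad |v_i|^{p-2}M_{ij}=|v_j|^{p-2}M_{ji}.
\]
Since $p\ne2$, we get $M_{ij}=0$ unless $|v_i/u_i|=|v_j/u_j|$.

Let $F$ be the set of all indices with a given ratio $\lambda=|v_i/u_i|\in(0,\infty)$, and suppose $F\ne\emptyset$. The principal block $M_F$ is self-adjoint for the inner product with weights $|u_i|^{p-2}$. Its eigenvalues lie in $[0,1]$, as both derivatives are positive semidefinite. Since $M_Fu_F=u_F$ and $M_Fv_F=0$, these two vectors are orthogonal for that inner product. Splitting $F$ into $F_+$ and $F_-$ by the sign of $u_iv_i$, we obtain $\|u_{F_+}\|=\|u_{F_-}\|$. With $\theta=(1-\lambda)/(1+\lambda)$, the identities $x=u+v$ and $R=u-v$ give
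\[
R_{F_+}=\theta x_{F_+},\qquad R_{F_-}=\theta^{-1}x_{F_-},\qquad 0<|\theta|=\frac{\|x_{F_-}\|}{\|x_{F_+}\|}<1.
\]
This is one of finitely many smooth formulas in $x$, so outside a null set the derivative of $R_F$ is the derivative of the formula. If $|F_-|\ge2$, a nonzero $y$ supported on $F_-$ with $Jx\cdot y=0$ would be an eigenvector of $2M_F-I$ with eigenvalue $\theta^{-1}\notin[-1,1]$. Hence $|F_-|=1$.

\textbf{Step 2: Extend the formulas through the orthant.}

Put $t_i=x_i^p$ and $t_G=\sum_{i\in G}t_i$. A \emph{star} is a triple $(c,G,\sigma)$ with $G\ne\emptyset$, $c\notin G$, and $\sigma=\pm1$. Its \emph{domain} is $\{t_c<t_G\}$. It \emph{holds} at a point $x$ of its domain if $R_G=\theta x_G$ and $R_c=\theta^{-1}x_c$ for $\theta=\sigma x_c/\|x_G\|$. A \emph{pattern} at $x$ is a family of stars on disjoint index sets, all holding at $x$, with $R_i=\pm x_i$ for the remaining indices. If points $x^{(k)}\to x$ share a pattern, then deleting the stars with $|\theta|=1$ at $x$ leaves a pattern at $x$. By Step~1, every point of the orthant therefore has a pattern.

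Suppose $(c,G,\sigma)$ holds at $x$ but is missing from a pattern at $x$. Since $|R_c|>x_c$, the pattern contains a star $(c,G',\sigma)$ with $G'\ne G$ and $t_{G'}=t_G$. An index $l\in G\setminus G'$ has $|R_l|<x_l$, so it lies in $G''$ for another star $(c'',G'',\sigma)$ of the pattern. Thus
\[
t_G=t_{G'},\qquad t_c=t_{c''}t_G/t_{G''},
\]
and $t_c$ occurs only on the left of the second equation. All such points lie in a finite union $\mathcal Z$ of closed smooth submanifolds of codimension two.

Call a star \emph{active} if it holds at some point outside $\mathcal Z$. At such a point it belongs to every pattern, so by the limiting observation it holds in a neighborhood. Holding is also a closed condition within the domain. The domain is convex in the coordinates $t_i$, and removing $\mathcal Z$ leaves a connected dense subset. Hence an active star holds throughout its domain.

Two distinct active stars that share an index cannot lie in one pattern, so their domains are disjoint. Disjointness of $\{t_c<t_G\}$ and $\{t_{c'}<t_{G'}\}$ forces $G=\{c'\}$: otherwise, start in the second domain and increase $t_l$ for some $l\in G\setminus\{c'\}$. Likewise $G'=\{c\}$. Such a pair of stars gives the second form in \eqref{eq:blocks}. Every other active star gives the third form, since $R_i=\pm x_i$ on its indices outside its domain. The remaining indices give the first form. In each case, continuity makes the sign constant throughout the orthant.
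\end{proof}

By continuity, \eqref{eq:blocks} shows that $R$ preserves norms and maps $E$ into $E$. Write $\rho$ for the restriction of $R$ to $E$. The values of $\rho$ on the edges of an orthant determine the summands and signs in \eqref{eq:blocks}. Hence \emph{$\rho$ determines the pair, and there are finitely many complementary pairs.} If $\rho(a)=b\ne\pm a$, then orthants with edges $a,b$ and with edges $a,-b$ show that
\begin{equation}\label{eq:admissible}
\rho(b)\in\{b,a\},\qquad \rho(-b)\in\{b,-a\}.
\end{equation}
In this situation we say that the axis of $a$ \emph{points to} the axis of $b$.

In a coordinate plane, the \emph{diagonal basis} is $(1,1),(1,-1)$. A \emph{skew sector} is a cone of angle $\pi/4$ or $3\pi/4$ with one edge on an axis and the other on a diagonal.

\begin{lemma}\label{lem:shape}
Let $(S,S')$ be a complementary pair.
\begin{itemize}
\item[(a)] $S\cap(-S)$ is spanned by vectors with at most two nonzero coordinates.
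\item[(b)] If $\rho(a)=b\ne\pm a$, $d\in S$, and $a\cdot d=b\cdot d$, then $d-(a\cdot d)(a+b)\in S$.
\item[(c)] If $m=2$, then $S$ is a skew sector or a product of two one-dimensional cones in the standard or the diagonal basis.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:admissible}, if axis $i$ points to $j$ and $j$ points to $k$, then $k=i$. So two axes that point to each other neither point to nor are pointed to by a third axis, and by \eqref{eq:blocks} they carry a direct factor of $S$. On this factor, let $\rho(a)=b\ne\pm a$. Applying \eqref{eq:admissible} to all four signed vectors leaves three possibilities for $(\rho(b),\rho(-b),\rho(-a))$, namely $(a,-a,-b)$, $(a,b,a)$, and $(b,-a,-a)$. The fixed points of \eqref{eq:blocks} then form, respectively, the line through $a+b$, the ray through $a+b$, and the half-plane $(b-a)\cdot d\ge0$.

On the remaining axes, $\rho(a)=b\ne\pm a$ implies $\rho(\pm b)=b$. By \eqref{eq:blocks}, the corresponding factor of $S$ is defined by
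\[
b\cdot d\ge\Big(\sum_{a\ne\pm b,\ \rho(a)=b}(a\cdot d)_+^p\Big)^{1/p}\ \text{ for each such }b,
\qquad a\cdot d\le0\ \text{ whenever }\rho(a)=-a.
\]
The largest subspace in this factor is spanned by coordinate vectors, which gives (a). Part (b) is immediate on a factor of the first kind. On the last factor, $a\cdot d=b\cdot d$ forces all other terms in the sum for $b$ to vanish, so setting these two coordinates to zero preserves every inequality. Part (c) is the case $m=2$ of these descriptions.
\end{proof}

\subsection{Continuity and Polyhedral Cells}\label{sec:cells}

For a complementary pair $(S,S')$, consider the closed set $Q=\{w:S\subseteq K(w),\ S'\subseteq K'(w)\}$. If $Q$ has nonempty interior, we call it a \emph{cell} and call its interior points \emph{regular}.

\begin{lemma}\label{lem:regular}
Regular points are dense. In the interior of the cell of $(S,S')$, we have $K=S$ and $K'=S'$.
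\end{lemma}

\begin{proof}
By (F3), applied to the intersections with the unit ball, both $K$ and $K'$ are lower semicontinuous at a dense set of points $w$. We claim that they form a complementary pair at such a point.

Let $u\in K(w)$ and $u'\in K'(w)$. Choose $u'_t\in K'(w-tu)$ with $u'_t\to u'$ as $t\downarrow0$. Since $w\in C(w-tu)$, Lemma~\ref{lem:cones}(b) gives $Ju'_t\cdot u\ge0$. Taking the limit and using symmetry proves (P1).

Given $x$, let $W_t=f(w,w+tx)$ and $u_t=(W_t-w)/t$. Then $u_t\in K(W_t)$ and $u_t-x\in K'(W_t)$. Also $\|u_t\|\le\|x\|$, because the first agent can copy the second report. A limit point $u$ as $t\downarrow0$ gives $x=u-u'$ with $u\in K(w)$ and $u'\in K'(w)$. Lemma~\ref{lem:cones}(a) and (P1) now give (P2).

The finitely many closed sets $Q$ thus cover $\R^m$, so their interiors have dense union. If $w$ is interior to $Q$ and $d\in K(w)$, then for small $t>0$ we have $S'\subseteq K'(w-td)$ and $w\in C(w-td)$. Lemma~\ref{lem:cones}(b) and \eqref{eq:dual} give $d\in S$.
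\end{proof}

\begin{theorem}\label{thm:regularity}
For $1<p<\infty$ with $p\ne2$, every unanimous strategyproof two-agent mechanism is continuous and has convex menus. If $W=f(A,B)$ is regular, then $W$ is given by the cone mechanism \eqref{eq:cone-mechanism} of its cell, and
\[
J(W-A)\cdot(W-B)=J(W-B)\cdot(W-A)=0,\qquad \Big\|W-\frac{A+B}{2}\Big\|=\frac{\|A-B\|}{2}.
\]
\end{theorem}

\begin{proof}
If $W$ is regular, then $W-A\in S$ and $W-B\in S'$. Lemma~\ref{lem:cones}(a) and (P1) give the two orthogonality equations. Hence $2W-A-B=R(B-A)$, and $R$ preserves norms.

We turn to convexity. By (F4), there is a dense set of regular points $A$ such that, with $V=\operatorname{span}K(A)$, regular points are dense in $A+V$; here we use that only finitely many subspaces $V$ occur. By Lemma~\ref{lem:ties}(c), it suffices to treat such $A$. The menu $C(A)$ lies in the convex set $A+K(A)$ and agrees with it near $A$. By Baire's theorem in $V$, a dense set of points $A+d$ in the relative interior of $\conv C(A)$ have the property that $A_k=A-kd$ is regular for every integer $k\ge0$. As $C(A)$ is closed, it suffices to show that each such $A+d$ belongs to $C(A)$.

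We have $d\in K(A)$, so Lemma~\ref{lem:cones}(c) gives $A_k\in C(A_{k+1})$. By Lemma~\ref{lem:cones}(d), the menus $C(A_k)$ increase and the cones $K(A_k)$ decrease. There are finitely many possible cones, so $K(A_k)$ eventually equals a fixed convex cone $T\subseteq V$. Since $\conv C(A)\subseteq A_k+T$ for large $k$, the vector $d$ is interior to $T$ relative to $V$. Consider the closed set
\[
Y=\{w\in A+V:T\subseteq K(w)\},
\]
which contains $C(A)$. For large $k$ and all $D\in A+V$ sufficiently close to $A_k$, we have $K(D)=T$. Then \eqref{eq:menu} and Lemma~\ref{lem:cones}(c),(d) give $C(D)=Y\cap(D+T)$.

Suppose some point has distinct nearest points $z,z'$ in $Y$. For large $k$, both $z-A_k$ and $z'-A_k$ are interior to $T$ relative to $V$. So for all $D\in A+V$ near $A_k$, both $z$ and $z'$ are nearest points in $C(D)$, and Lemma~\ref{lem:ties}(b) gives $\Phi(D-z)=\Phi(D-z')$. But by strict convexity, the difference of these two quantities is strictly monotone as $D$ moves in direction $z-z'\in V$. This contradiction and (F1) show that $Y$ is convex. Hence $A+d\in Y$, so $d\in K(A+d)$ and $A+d\in C(A)$.

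Finally, let $(A_k,B_k)\to(A,B)$ be any convergent sequence of profiles. The outputs are bounded, since $\|f(A_k,B_k)-B_k\|\le\|A_k-B_k\|$. By Lemma~\ref{lem:ties}(c), every limit point is a nearest point of $C(A)$ to $B$. That point is unique, so $f$ is continuous.
\end{proof}

If $f$ is translation-invariant, then $K$ and $K'$ are constant and every point is regular. The two orthogonality equations are then those of \cite{Lin}.

\begin{lemma}\label{lem:convex}
For every $d$, the closed set $X_d=\{w:d\in K(w)\}$ is convex. If it is nonempty, then for every $y$, the point $P_{X_d}y$ belongs to $C'(y)$ and minimizes $z\mapsto Jd\cdot z$ over $C'(y)$.
\end{lemma}

\begin{proof}
Let $w$ be a nearest point of $X_d$ to $y$. Lemma~\ref{lem:cones}(c),(d) gives $w\in C(w-d)\subseteq X_d$, so $f(w-d,y)=w$. Thus $w=P_{C'(y)}(w-d)$, which says that $w$ minimizes $Jd$ over $C'(y)$. Conversely, every minimizer $z$ satisfies $f(z-d,y)=z$, and so belongs to $X_d$. All nearest points of $X_d$ to $y$ therefore lie in one convex subset of $X_d$. Hence there is only one, and (F1) applies.
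\end{proof}

The sets $X'_d=\{w:d\in K'(w)\}$ are convex as well, and so are the cells. Finitely many closed convex sets with nonempty disjoint interiors that cover $\R^m$ are polyhedra, as one sees by separating them in pairs. In particular, the nonregular points lie in finitely many hyperplanes.

\begin{lemma}\label{lem:unique}
Two unanimous strategyproof two-agent mechanisms whose maps $K$ agree outside finitely many hyperplanes are equal.
\end{lemma}

\begin{proof}
Let $A$ avoid these hyperplanes. The convex set $C(A)$ contains $A$, so it is the closure of its points outside the hyperplanes. By \eqref{eq:menu}, the two mechanisms have the same menu at $A$, and hence the same outputs $f(A,\cdot)$. Continuity extends this to every $A$.
\end{proof}

\subsection{Crossing a Wall}

A \emph{wall} is an $(m-1)$-dimensional intersection of two cells $Q$ and $\tilde Q$. Let their pairs be $(S,S')$ and $(\tilde S,\tilde S')$, with maps $\rho$ and $\tilde\rho$. Choose $\xi$ with $\|\xi\|=1$ so that $\nu=J\xi$ is normal to the wall and points into $\tilde Q$. Put $\pi(x)=x-(\nu\cdot x)\xi$, a linear projection onto $\nu^\perp$.

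\begin{lemma}\label{lem:wall}
Every $d\in S$ with $\nu\cdot d\le0$ belongs to $\tilde S$. In particular, $S\cap\nu^\perp=\tilde S\cap\nu^\perp=:S_0$. If $S\not\subseteq\tilde S$, then $-\xi\in\tilde S'$ and
\[
S\cap\{d:\nu\cdot d\ge0\}=S_0+\R_{\ge0}\,\xi,\qquad \tilde S\cap\{d:\nu\cdot d\ge0\}=S_0.
\]
\end{lemma}

\begin{proof}
Fix $w$ in the relative interior of the wall, and let $\epsilon>0$ be small. Near $w$, the two cells are opposite half-spaces. For $y$ interior to $\tilde Q$ we have $C(y)\subseteq y+\tilde S$, so Lemma~\ref{lem:ties}(c) gives $C(w)\subseteq w+\tilde S$. If $d\in S$ and $\nu\cdot d\le0$, then $w+\epsilon d\in Q$, so $w+\epsilon d\in C(w)$ and $d\in\tilde S$. Exchanging the cells gives the statement about $S_0$.

Now let $d\in S\setminus\tilde S$. The convex set $X_d$ contains $Q$ and misses the interior of $\tilde Q$, so $P_{X_d}(w+\epsilon\xi)=w$. By Lemma~\ref{lem:convex}, $w$ belongs to $C'(w+\epsilon\xi)$ and minimizes $Jd$ over it. Lemma~\ref{lem:cones}(c) gives $-\xi\in\tilde S'$, and by (P1), $\nu$ is nonpositive on $\tilde S$.

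By \eqref{eq:dual} we also have $\tilde S'\not\subseteq S'$. Repeat the last paragraph with both the agents and the cells exchanged. We obtain that $\xi\in S$ and that $\nu$ is nonnegative on $S'$. Moreover, every $y\in\tilde S'$ with $\nu\cdot y<0$ lies outside $S'$, so $w$ minimizes $Jy$ over $C(w-\epsilon\xi)$.

Take $d\in S$ with $\nu\cdot d=1$. The point $w+\epsilon\pi(d)=(w-\epsilon\xi)+\epsilon d$ lies in $Q$, and hence in $C(w-\epsilon\xi)$. So $Jy\cdot\pi(d)\ge0$ for all $y\in\tilde S'$ with $\nu\cdot y<0$. For an arbitrary $y\in\tilde S'$, apply this to $J^{-1}(sJy-\nu)$ with small $s>0$. This vector is close to $-\xi$, and it lies in $\tilde S'$ because $J(\tilde S')$ is a convex cone. Since $\nu\cdot\pi(d)=0$, we again get $Jy\cdot\pi(d)\ge0$. By \eqref{eq:dual}, $\pi(d)\in S_0$. Thus $d\in S_0+\R_{\ge0}\,\xi$. The reverse inclusion holds because $\xi\in S$.
\end{proof}

\begin{lemma}\label{lem:normal}
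The direction $\xi$ is determined in the following cases.
\begin{itemize}
\item[(a)] If $d\ne0$, $d\in S$, and $-d\in\tilde S'$, then $\xi$ is a positive multiple of $d$.
\item[(b)] Let $\rho(a)=b\ne\pm a$, so that $a+b\in S$ and $b-a\in S'$. If $a+b\notin\tilde S$, then $\xi$ is a positive multiple of $a+b$. If $b-a\notin\tilde S'$, then $\xi$ is a positive multiple of $b-a$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (P1), $d\notin\tilde S$. Lemma~\ref{lem:wall} gives $\nu\cdot d>0$ and $\pi(d)\in\tilde S$. Then (P1) gives $Jd\cdot\pi(d)\le0$, that is, $\|d\|^p\le(J\xi\cdot d)(Jd\cdot\xi)$. So equality holds in H\"older's inequality, and $\xi=d/\|d\|$.

(b) Exchanging the agents replaces $\rho(a)$ by $\rho(-a)$, so it suffices to prove the first assertion. Put $u=a+b$, $u'=b-a$, and $\mu=\nu\cdot u>0$. By Lemma~\ref{lem:wall}, both terms of $u=\pi(u)+\mu\xi$ lie in $S$. The functional $Ju'=u'$ is nonnegative on $S$ and vanishes at $u$, so $u'\cdot\xi=0$. Hence $\xi=\lambda u+z$, where $z$ vanishes on the axes of $a$ and $b$. Here $\lambda>0$ and $\mu\lambda=2\lambda^p=1-\|z\|^p$.

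Suppose $z\ne0$. Lemma~\ref{lem:shape}(b) gives $z\in S$, and $\nu\cdot z>0$. So $S_0$ contains $\pi(z)=-\lambda\pi(u)$ as well as $\pi(u)=\|z\|^pu-\mu z$. The subspace $\tilde S\cap(-\tilde S)$ therefore contains a vector with nonzero $a$-coordinate. By Lemma~\ref{lem:shape}(a), it contains one with at most two nonzero coordinates. This subspace lies in $S_0\subseteq S$, so $u'$ vanishes on it. That vector must then be a multiple of $u$, contradicting $u\notin\tilde S$.
\end{proof}

\section{Characterizations}\label{sec:characterization}

\subsection{All Unanimous Mechanisms}

We define three families. In each definition, $W$ is the output, $x=B-A$, and thresholds may take the values $\pm\infty$.

\begin{mechanism}[Hub Rule]\label{mech:hub}
Fix a possibly empty set $H\subseteq E$ of \emph{hubs}, lying on distinct axes. Each $a\in E$ that is not on the axis of a hub is either \emph{attached} to one hub or given a threshold $\gamma(a)$. The choices for $a$ and $-a$ are independent. For $b\in H$, let
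\[
r_b=\max\bigg\{|b\cdot x|,\ \Big(\sum_{a\text{ attached to }b}(a\cdot x)_+^p\Big)^{1/p}\bigg\},
\qquad b\cdot W=\frac{b\cdot(A+B)+r_b}{2}.
\]
On any other axis, output the common coordinate if the reports agree there. Otherwise, take the vector $a\in E$ on this axis with $a\cdot x>0$, and set
\[
a\cdot W=
\begin{cases}
\dfrac{a\cdot(A+B)}{2}+\dfrac{(b\cdot x)(a\cdot x)}{2r_b}&\text{if $a$ is attached to $b$},\\[2ex]
\med(a\cdot A,\ a\cdot B,\ \gamma(a))&\text{if $a$ has a threshold}.
\end{cases}
\]
\end{mechanism}

\begin{mechanism}[Diagonal Rule]\label{mech:diagonal}
In the plane, fix a threshold $\gamma(d)$ for each of the four vectors $d=(\pm1,\pm1)$. Whenever $d\cdot x\ge0$, set $d\cdot W=\med(d\cdot A,d\cdot B,\gamma(d))$.
\end{mechanism}

\begin{mechanism}[Mixed Median]\label{mech:mixed}
In the plane, fix $\sigma\in\{-1,1\}$. For a point $c$, let $T_c(A,B)$ be the coordinatewise median of $A,B,c$, taken in the standard basis if $\sigma\det(B-A,c-A)\ge0$ and in the diagonal basis otherwise. For fixed $c,z\in\R^2$, output $W=\lim_{t\to\infty}T_{c+tz}(A,B)$.
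\end{mechanism}

At each profile, $T_{c+tz}(A,B)$ is eventually constant in $t$. The choice $z=0$ gives $T_c$ itself, and $z\ne0$ places the reference point at infinity.

The next lemma lets us verify strategyproofness one formula at a time.

\begin{lemma}\label{lem:gluing}
Let $f_1,\ldots,f_r$ be continuous strategyproof two-agent mechanisms. If $f$ is continuous and agrees at each profile with at least one $f_k$, then $f$ is strategyproof.
\end{lemma}

\begin{proof}
By symmetry, fix the first report and omit it from the notation. For $\phi_k(B)=\Phi(B-f_k(B))$, strategyproofness gives
\[
\Phi(B'-f_k(B'))-\Phi(B-f_k(B'))\le\phi_k(B')-\phi_k(B)\le\Phi(B'-f_k(B))-\Phi(B-f_k(B)).
\]
By continuity, $\phi_k$ is differentiable with gradient $J(B-f_k(B))$. Near $B$, the map $f$ uses only those $f_k$ with $f_k(B)=f(B)$. Hence $\phi(B)=\Phi(B-f(B))$ is differentiable with gradient $J(B-f(B))$.

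Let $\delta(B)=\|B-f(B)\|$ and $Z=\{\delta=0\}$. Outside $Z$, the gradient of $\delta$ has dual norm one, so $\delta$ is 1-Lipschitz. For $0<\lambda<1$, the function $y\mapsto\delta(y)+\lambda\|y-B\|$ has a minimizer. It lies in $Z$, since elsewhere $\delta$ decreases at unit rate in some direction. So $Z\ne\emptyset$ and $\lambda\operatorname{dist}(B,Z)\le\delta(B)$. Together these facts give $\delta=\operatorname{dist}(\cdot,Z)$.

If $z$ is a nearest point of $Z$ to $B$, then $\Phi(\cdot-z)-\phi$ is nonnegative and vanishes at $B$. Its gradient vanishes there, so $z=f(B)$. Thus $f$ takes values in $Z$ and always selects a nearest point of $Z$, as required.
\end{proof}

\begin{theorem}\label{thm:main}
Let $1<p<\infty$, $p\ne2$, and $m\ge1$. A deterministic mechanism for two agents in $(\R^m,\|\cdot\|_p)$ is unanimous and strategyproof if and only if it is a direct sum of diagonal rules and mixed medians on disjoint pairs of coordinates (possibly none) and a hub rule on the remaining coordinates (possibly none).
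\end{theorem}

\begin{proof}
We begin with sufficiency. All three families are unanimous, so it remains to check strategyproofness for each of them.

For $b\in E$ and a set $G$ of other coordinates, consider on these coordinates and the axis of $b$ the cone
\begin{equation}\label{eq:pcone}
S=S'=\{x:b\cdot x\ge\|x_G\|\}.
\end{equation}
H\"older's inequality gives (P1). Write $h=b\cdot x$ and $r=\|x_G\|$. Condition (P2) is trivial if $|h|\ge r$, and otherwise holds with
\[
u=\frac{r+h}{2}\Big(b+\frac{x_G}{r}\Big),\qquad u'=\frac{r-h}{2}\Big(b-\frac{x_G}{r}\Big).
\]
The output of the cone mechanism is $(A+B+u+u')/2$. Hence at every profile, a hub rule agrees with a direct sum of such cone mechanisms and of coordinates that copy one report or equal a constant given by a finite threshold. For a hub $b$, the set $G$ consists of the axes of the attached vectors $a$ with $a\cdot x>0$. Only finitely many such sums occur. The hub rule is continuous: each coordinate off the hub axes lies between the two reported coordinates, which gives continuity where these coincide. Lemma~\ref{lem:gluing} applies.

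In the plane, $\|s(1,1)+t(1,-1)\|^p=|s+t|^p+|s-t|^p$ is nondecreasing in $|s|$ and in $|t|$. So in either basis, applying a strategyproof one-dimensional rule to each coordinate is strategyproof. A diagonal rule is continuous, and each of its diagonal coordinates copies a report or is one of finitely many constants, so Lemma~\ref{lem:gluing} applies. The two medians defining $T_c$ agree when $A,B,c$ are collinear, since both select the middle point. Thus $T_c$ is continuous, and the lemma applies again. Strategyproofness passes to pointwise limits.

For necessity, let $f$ be unanimous and strategyproof. By Lemma~\ref{lem:unique}, it suffices to find a direct sum of the stated form with the same map $K$ outside finitely many hyperplanes.

\textbf{Step 1: Locate the values of $\rho$.}

For $a,b\in E$, let $\Omega_{a,b}$ be the union of the cells with $\rho(a)=b$. Since $a=\frac{a+b}{2}-\frac{b-a}{2}$ and these two vectors satisfy the equations in (P2), a cell has $\rho(a)=b$ exactly when $a+b\in S$ and $b-a\in S'$. A closed convex set with nonempty interior is the closure of its regular points. So if $\Omega_{a,b}$ is nonempty, it equals $X_{a+b}\cap X'_{b-a}$ and is a convex polyhedron. Each of its facets contains a wall. For $b\ne\pm a$, Lemma~\ref{lem:normal}(b) shows that a nonempty $\Omega_{a,b}$ has the form
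\begin{equation}\label{eq:quadrant}
\Omega_{a,b}=\{w:(a+b)\cdot w\le\alpha,\ (b-a)\cdot w\le\beta\},\qquad \alpha,\beta\in(-\infty,\infty].
\end{equation}
Similarly, suppose that $d\ne0$ has entries in $\{0,\pm1\}$ and that every cell has $d\in S$ or $-d\in S'$. Convexity of $X_d$ and Lemma~\ref{lem:normal}(a) give $\gamma(d)\in[-\infty,\infty]$ such that, at regular points,
\begin{equation}\label{eq:threshold}
d\in K(w)\quad\Longleftrightarrow\quad d\cdot w<\gamma(d).
\end{equation}

\textbf{Step 2: Partition the coordinates.}

Write $i\to j$ if axis $i$ points to axis $j$ in some cell. We claim that $i\to j\to k$ implies $k=i$. Otherwise, there are nonempty sets $\Omega_{a,b}$ and $\Omega_{\pm b,c}$ with $a,b,c$ on three distinct axes. By \eqref{eq:quadrant}, moving an interior point of the first set far in direction $-c$ gives an interior point of both. A regular point nearby violates \eqref{eq:admissible}.

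Call $\{i,j\}$ a \emph{linked pair} if $i\to j$ and $j\to i$. By the claim, linked pairs are disjoint, and no arrow enters or leaves a linked pair. By \eqref{eq:blocks}, the complementary pair of every cell splits over the linked pairs and the set of remaining coordinates.

\textbf{Step 3: Recover the hub rule.}

We show that if $\alpha$ or $\beta$ in \eqref{eq:quadrant} is finite, then the axes of $a$ and $b$ are linked. By exchanging the agents, assume $\alpha<\infty$, and consider a wall in the corresponding facet, with $Q\subseteq\Omega_{a,b}$. Here $\xi$ is a positive multiple of $a+b$, so Lemma~\ref{lem:normal}(b) gives $b-a\in\tilde S'$, and therefore $a+b\notin\tilde S$. If $\rho(b)=a$, we are done. Otherwise $\rho(b)=b$, so $b\in S$. Lemma~\ref{lem:wall} then gives $\pi(b)=\frac{b-a}{2}\in\tilde S$ and $-(a+b)\in\tilde S'$. This means $\tilde\rho(b)=-a$, so the axes are again linked.

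Now let $a\in E$ lie outside the linked pairs. If $\rho(a)=b\ne\pm a$ in one cell, then this holds in all cells, and \eqref{eq:admissible} gives $\rho(\pm b)=b$ in all cells. Declare $b$ a hub and attach $a$ to it. Distinct hubs lie on distinct axes. Every remaining $a$ off the hub axes has $\rho(a)=\pm a$ in each cell, and receives the threshold from \eqref{eq:threshold}.

By Theorem~\ref{thm:regularity}, the map $\rho$ of any unanimous strategyproof mechanism at a regular point $w$ can be read from its output $w+\frac{\epsilon}{2}(a+\rho(a))$ at the profile $(w,w+\epsilon a)$, for small $\epsilon>0$. Substituting these profiles into Mechanism~\ref{mech:hub} shows that the hub rule just defined has the same $\rho$, and hence the same cones, as $f$ on these coordinates.

\textbf{Step 4: Describe the walls of a linked pair.}

Fix a linked pair, and from now on write $S,S'$ for the factors in its plane. The cells with a given factor have a convex union, namely an intersection of four sets $\Omega_{a,b}$. By Lemma~\ref{lem:normal}, a wall across which the factor changes has $\xi$ along an axis or a diagonal of this plane. So the factor depends only on the two coordinates of $w$ in the plane. It divides the plane into convex, possibly unbounded, polygons, one for each cone that occurs.

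Apply Lemma~\ref{lem:wall} to two adjacent polygons. If neither cone contains the other, they are $S_0\pm\R_{\ge0}\,\xi$. Otherwise, say $\tilde S\subsetneq S$. Then
\[
S=\tilde S\cup(S_0+\R_{\ge0}\,\xi),\qquad S_0\subseteq\tilde S\subseteq S_0-\R_{\ge0}\,\xi,
\]
where the last inclusion follows from $\xi\in S$ and convexity. By Lemma~\ref{lem:shape}(c), one of two things happens:
\begin{itemize}
\item[(i)] both cones are products in the basis, standard or diagonal, that has a vector parallel to $\xi$;
\item[(ii)] the smaller cone is a skew sector of angle $\pi/4$, and the larger is obtained by adding an adjacent right-angle sector, whose new edge is the outer normal of the polygon of the larger cone.
\end{itemize}
Any two polygons are joined by a chain of adjacent polygons. Hence either no cone is skew or all cones are skew.

\textbf{Step 5: Recover the planar rules.}

Suppose no cone is skew. Only $\{0\}$ and $\R^2$ are products in both bases. Since the pair is linked, some cone is a product in the diagonal basis only. If some cone were not a diagonal product, then by (i) some polygon would have both an axis-parallel side and a diagonal side. It would have a vertex where sides of the two kinds meet. Going around this vertex, we would find a second polygon with sides of both kinds. By (i), their cones would be $\R^2$ and $\{0\}$. Choose regular points $w,w'$ with these respective factors and with $d=w-w'$ in the plane. Then $d\in K(w)$ but $d\notin K(w-d)$, contrary to Lemma~\ref{lem:cones}(c).

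So all cones are diagonal products. Each is generated by the vectors $d=(\pm1,\pm1)$ that it contains, and for each such vector $P_Sd\in\{d,0\}$. Thus \eqref{eq:threshold} applies to all four vectors. The diagonal rule with these thresholds has the same cones.

Suppose instead that all cones are skew. The change in (ii) preserves whether the clockwise edge lies on an axis. After a reflection, assume that it always does. For $y$ off the axes and diagonals, let $\Sigma(y)$ be the sector from the first axis ray clockwise from $y$ to the first diagonal ray counterclockwise from $y$. As $y$ ranges over the eight open octants, $\Sigma(y)$ ranges over the eight possible cones. Two of them are related as in (ii) exactly when their octants are consecutive.

For $\sigma=1$, the rule $T_c$ has $K(w)=\Sigma(c-w)$. Indeed, at the profile $(w-d,w)$ it uses the standard basis when $\det(d,c-w)\ge0$ and the diagonal basis otherwise. Its output is $w$ exactly when $d$ lies in the closed quadrant of that basis containing $c-w$.

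Since (ii) determines the normal from the two cones, each polygon of $f$ has at most two sides, with the same outer normals as the corresponding octant of $T_c$. Each side is shared entirely with one neighbor. If some polygon has two sides, it is a translate of that octant, with an apex $c$. Its neighbors have a side that is a ray from $c$, so they are octants with the same apex. Continuing around $c$, we obtain the cones of $T_c$. Otherwise there is a single polygon, or there are two half-planes. In the first case, take any $c$ and take $z$ with $\Sigma(z)$ equal to the cone. In the second, take $c$ on the dividing line and $z$ on the ray between the two octants on which $\Sigma$ gives the two cones. In both cases the cone at a regular point $w$ is $\Sigma(c+tz-w)$ for large $t$, which is the cone of Mechanism~\ref{mech:mixed}.

The direct sum of the rules from Steps 3 and 5 has the same map $K$ as $f$ outside finitely many hyperplanes. It therefore equals $f$.
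\end{proof}

\subsection{Anonymous Mechanisms}

\begin{theorem}\label{thm:anonymous}
For $1<p<\infty$ with $p\ne2$, a two-agent mechanism is unanimous, anonymous, and strategyproof if and only if it is a direct sum of rules of the following kinds:
\begin{itemize}
\item on one coordinate, the median of the two reports and a constant in $[-\infty,\infty]$;
\item on two coordinates, such a median in each coordinate of the diagonal basis;
\item the cone mechanism of a cone \eqref{eq:pcone}.
\end{itemize}
\end{theorem}

\begin{proof}
These rules have the three properties; for the last kind, anonymity follows from $S=S'$. Conversely, each summand in Theorem~\ref{thm:main} must be anonymous. In a hub rule, comparing the profiles $(w,w+a)$ and $(w+a,w)$ shows that $a$ is attached to $b$ exactly when $-a$ is. Each hub and its attached axes then form a cone mechanism. Anonymity also forces $\gamma(-d)=-\gamma(d)$ for all thresholds of hub and diagonal rules. Finally, anonymity implies $K=K'$. This excludes mixed medians, because the partner of a skew sector of angle $\pi/4$ has angle $3\pi/4$, and conversely.
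\end{proof}

\section{Multiagent Mechanisms and Efficiency}\label{sec:multiagent}

Fixing some reports of a larger mechanism generally destroys translation invariance. Theorem~\ref{thm:main} still applies as long as the remaining agents can enforce any point on which they agree. We combine this observation with the classical argument by minimal decisive coalitions.

\begin{theorem}\label{thm:pareto}
Let $1<p<\infty$, $p\ne2$, and $m\ge3$. For any number $n\ge2$ of agents, a deterministic mechanism is efficient and strategyproof if and only if it is dictatorial.
\end{theorem}

\begin{proof}
Dictatorships have both properties. Conversely, efficiency implies unanimity. For two agents, it also forces the output into $[A,B]$, by strict convexity. Then Theorem~\ref{thm:regularity} gives $P_Sx\in\{0,x\}$ for every cell and every $x$. Since the unit sphere is connected, $S$ is $\{0\}$ or $\R^m$. By Lemma~\ref{lem:cones}(c), these cannot both occur. Lemma~\ref{lem:unique} shows that the mechanism is dictatorial.

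For general $n$, a coalition with a common location cannot gain by changing its reports, as one sees by changing them one at a time. We may thus treat it as one agent. Call a coalition \emph{decisive} if the output is its common report whenever its members agree. By the two-agent case, for each partition of the agents into two coalitions, one of them prevails whenever both make common reports. That coalition is decisive, since arbitrary reports of the other can first be moved to the output.

Suppose a minimal decisive coalition has at least two members. Split it into nonempty parts $U_1,U_2$, and let $U_3$ be the set of all other agents. Neither $U_1$ nor $U_2$ is decisive, so $U_2\cup U_3$ and $U_1\cup U_3$ are, and $U_3\ne\emptyset$. Let $g(A,B)$ be the output when $U_1,U_2,U_3$ report $A,B,0$. Then $g$ is unanimous and strategyproof, and $g(A,0)=g(0,B)=0$.

Apply Theorem~\ref{thm:main} to $g$. The last identities exclude hubs and force all thresholds to be zero. They also force $z=0$ and $c=0$ in every mixed median, by testing the profiles $(0,z)$ and then $(0,c)$. So $g$ is a direct sum of one-dimensional medians and planar rules, and each planar rule takes the diagonal median of $A,B,0$ for at least one orientation of the reports.

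Write $W=g(A,B)$ and $(v_1,v_2,v_3)=(A-W,B-W,-W)$. We choose $A,B$ so that $Jv_1,Jv_2,Jv_3$ are linearly independent. If there is no planar summand, use the report pairs $(1,0)$, $(0,1)$, and $(1,1)$ on three coordinates. On the $i$th of these, only $v_i$ is nonzero. If there is a planar summand, use the reports $(3,1)$ and $(3,-1)$ on it, ordered so that the diagonal median is taken. The output there is $(2,0)$, and the restrictions of the $Jv_i$ are pairwise independent. Since $m\ge3$, there is another summand. On it, take $A=0\ne B$, so that only $v_2$ is nonzero. This again gives independence.

Hence some $y$ has $Jv_i\cdot y>0$ for $i=1,2,3$. Moving $W$ slightly in direction $y$ lowers every agent's cost, contradicting efficiency. A minimal decisive coalition therefore consists of one agent.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For two agents in finite-dimensional $L_p$ space with $1<p<\infty$ and $p\ne2$, unanimity and strategyproofness alone determine an explicit list of deterministic mechanisms. The exponent allows only finitely many local forms, and convexity of the menus restricts how these forms can meet. For more agents, the list yields a characterization under efficiency in dimension at least three. We have not classified the unanimous mechanisms for three or more agents. A natural next step is to treat two-agent mechanisms whose range is a proper convex set, since these arise when further reports are fixed. The endpoints $p=1$ and $p=\infty$, where nearest points need not be unique, also lie outside our analysis.

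\end{document}
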